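# Clone-Proof Responsive Tournament Solutions Can Have Linear Explanations for Losers but Not for Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a voting rule can resist cloning and still justify its outcome briefly. Following Contet, Grandi and Mengin, an explanation is a *support*: a part of the weighted tournament that forces a candidate to lose, or to win, however the rest is filled in. With $n\ge9$ voters and $m\ge6$ candidates, Schulze, Ranked Pairs and River need $\Theta(nm^2)$ comparisons to explain some losers. We introduce *shielded maximin*, a rule that is neutral, Smith-consistent and independent of clones. It elects a single candidate when the absolute margins are nonzero and distinct, and it satisfies a weak form of positive responsiveness, but it is not monotonic. Each of its losers has an efficiently computable support of size at most $(2n+1)(m-1)$, which is optimal up to a constant factor. We then prove that no neutral, clone-independent and responsive tournament solution has supports of size $O(nm)$ for all its winners.

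## 1 Introduction

Must a rule become hard to explain when it is made hard to spoil? Research on procedural justice suggests that people accept an unfavorable decision more readily when they are given reasons for it [16]. Contet, Grandi and Mengin [3] formalized such reasons as *destructive minimal supports*, the minimal parts of a tournament that already force a candidate to lose. For maximin and Borda they showed that $O(nm)$ comparisons suffice, out of the $n\binom m2$ in the tournament. They also observed that, on the six rules they examined, losers tend to have shorter explanations than winners [3,4].

Maximin and Borda share a known defect: nominating copies of one candidate can change the fate of the others. Tideman [15] introduced *independence of clones* to exclude this, and the axiom is a main argument for Ranked Pairs [15,18], Schulze's rule [13], Split Cycle [9] and River [6]. These rules follow arbitrarily long chains of victories, and we show that they may need a constant fraction of the tournament to justify one defeat. The uncovered set is independent of clones and has short explanations, but it leaves many candidates tied.

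We first show that there is no need to choose. A small change to maximin gives a decisive, clone-independent Condorcet rule in which every defeat is certified by $3(m-1)$ pairwise inequalities. To our knowledge, no such rule was known to have subquadratic supports.

We then turn the observed asymmetry between losers and winners into a theorem about a whole class of rules. Call a rule *responsive* if a winner who gains ground on every rival, without any majority changing, becomes the only winner. Our rule is neutral, clone-independent and responsive, and its losers have supports of size $O(nm)$. No rule with these three properties has supports of size $O(nm)$ for all its winners.

The closest work is [3,4], whose model we use. Berker et al. [2] make any neutral rule independent of clones by extracting the exact clone sets from the ballots, whereas our rule never identifies them. Maiti and Dey [10] count the queries needed to compute tournament solutions, rather than the evidence needed to certify one candidate's status. Our rule uses the covering relation of Gillies [7]. The idea of judging a candidate by the best among those who beat it appears in Schwartz's tournament equilibrium set [14]. Our impossibility proof places two certificates on the same candidates, in the spirit of the packing arguments of Yao [17] and Hajnal [8], and ends with exchanges like those of Sauer and Spencer [12].

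**Paper structure.** Section 2 recalls tournaments, supports and the axioms. Section 3 defines shielded maximin, and Section 4 establishes its axiomatic properties. Section 5 bounds the size of explanations for losers, and Section 6 gives the impossibility for winners. Table 1 summarizes the results. Proofs not given in the text are in the appendix.

| Tournament solution | Independent of clones | Resolvable | Losers | Winners |
|---|---|---|---|---|
| Maximin | no | yes | $O(nm)$ [3] | $O(nm)$ [4] |
| Uncovered set | yes | no | $O(nm)$ | $O(nm)$ |
| Schulze | yes | yes | $\Theta(nm^2)$ (Prop. 2) | |
| Ranked Pairs, River | up to ties | yes | $\Theta(nm^2)$ (Prop. 2) | |
| Shielded maximin | yes (Thm. 1) | yes (Thm. 1) | $\Theta(nm)$ (Thm. 2) | $\Theta(nm^2)$ (Prop. 3) |
| Any neutral responsive solution | assumed | | | not $O(nm)$ (Thm. 3) |

*Table 1. Worst-case size of a smallest support, for sufficiently many voters $n$ and candidates $m$.*

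## 2 Preliminaries

Fix a number of voters $n\ge1$. A *partial $n$-weighted tournament* [1] is a pair $G=(\mathcal C,\mu)$, where $\mathcal C$ is a set of $m$ candidates and $\mu$ takes nonnegative integer values, with $\mu(x,x)=0$ and $\mu(x,y)+\mu(y,x)\le n$. It is *complete* if this sum equals $n$ for all $x\neq y$. We write $\mathcal X\subseteq G$ if $\mu_{\mathcal X}\le\mu$ everywhere. If moreover $G$ is complete, it is a *completion* of $\mathcal X$. As in [3], tournaments need not come from rankings.

In a complete tournament, the *margin* of $x$ over $y$ is $g(x,y)=\mu(x,y)-\mu(y,x)$. We say that $x$ *beats* $y$, written $x\succ y$, if $g(x,y)>0$. We write $x\succeq y$ if $g(x,y)\ge0$, so that $x\succeq x$. The smallest positive margin is $\varepsilon=1$ for odd $n$ and $\varepsilon=2$ for even $n$. The margins $\pm(\varepsilon+2j)$ are said to have *level* $j$. The restriction of $G$ to a set $A$ is $G[A]$. A nonempty set is *dominant* if all its members beat all other candidates.

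A *tournament solution* $S$ assigns a nonempty set of winners to every complete $n$-weighted tournament. We use the following ones.

- *Maximin* selects the candidates $x$ that minimize $\max_{y\ne x}g(y,x)$.
- Let $D(c)=\{c\}\cup\{y:y\succ c\}$. Candidate $c$ *covers* $x$ if every member of $D(c)$ beats $x$ [7]. The *uncovered set* $\mathrm{UC}(G)$ consists of the candidates covered by nobody. It is nonempty, because covering implies $D(c)\subsetneq D(x)$.
- The *strength* of a path of victories is its smallest margin. *Schulze's rule* selects $x$ if, for all $y$, the strongest path from $x$ to $y$ is at least as strong as the strongest path back. *Split Cycle* selects $x$ if, for all $y\succ x$, some path from $x$ to $y$ has strength at least $g(y,x)$.
- *Ranked Pairs* examines the victories by decreasing margin and keeps those that close no cycle. *River* also skips victories over a candidate who already has a kept defeat. Both select the candidates with no kept defeat.

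A partial tournament $\mathcal X\subseteq G$ is a *destructive support* for $l$ if $l$ loses in every completion of $\mathcal X$. It is a *constructive support* for $w$ if $w$ is a winner in every completion. Its *size* is $|\mathcal X|=\sum_{x,y}\mu_{\mathcal X}(x,y)$. Supports of minimum size are inclusion-minimal. They are called *SdMSs* in the destructive case [3] and *SMSs* in the constructive case [4].

A nonempty set $K\subseteq\mathcal C$ is a *component* if each candidate outside $K$ has the same margin over all members of $K$. Given $k\in K$, let $G/K$ be the restriction of $G$ to $(\mathcal C\setminus K)\cup\{k\}$, and let $\rho$ send $K$ to $k$ and fix all other candidates. A solution $S$ is:

- *neutral* if it commutes with renaming the candidates;
- *Smith-consistent* if $S(G)$ lies in every dominant set;
- *independent of clones* if $\rho(S(G))=S(G/K)$ for every component $K$ and every $k\in K$;
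- *resolvable* if it selects one candidate whenever the $\binom m2$ absolute margins are nonzero and distinct;
- *responsive* if $x\in S(G)$ implies $S(G^x)=\{x\}$ whenever $G^x$ exists and has the same relation $\succ$ as $G$. Here $G^x$ is obtained by reversing one comparison in favor of $x$ against each other candidate, so that every $g(x,y)$ with $y\ne x$ grows by $2$.

Candidates ranked consecutively by all voters form a component, so our clone axiom implies Tideman's. Resolvability is meant in the sense just stated, not in Tideman's single-voter sense. Responsiveness is a weak form of May's positive responsiveness [11], and both maximin and Borda satisfy it.

**Example 1.** Let $n=21$, $g(a,b)=5$, $g(b,c)=3$ and $g(c,a)=1$. Maximin selects $a$. Now replace $a$ by a component $a_1\succ a_2\succ a_3\succ a_1$ with internal margins $7$. Each $a_i$ suffers a defeat of margin $7$, and maximin selects $c$.

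## 3 The Shielded Maximin Rule

To repair Example 1, we should disregard the defeats that a candidate suffers from its own clones. Certifying that a set is a component can take a quadratic number of comparisons, so we use a cheaper test. If an outsider $b$ beats $x$, then $b$ also beats all clones of $x$. We therefore let $x$ concede to such a candidate $b$, and answer only for its defeats against $b$ and against those who beat $b$.

**Definition 1.** Given a complete $n$-weighted tournament $G$, a *shield* of $x$ is any candidate $b\succeq x$, possibly $x$ itself. The *shielded score* of $x$ is
$$\sigma(x,G)=\min_{b\succeq x}\ \max_{y\in D(b)}g(y,x).$$
We call the inner maximum the *cost* of the shield $b$.

Costs are nonnegative, since $b\in D(b)$. Lower scores are better.

**Definition 2.** The *shielded maximin* rule $\mathrm{SM}$ selects the candidates with the lowest shielded score among those in $\mathrm{UC}(G)$.

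Scores are computed in the whole tournament, and the winners can be found in time $O(m^3)$.

**Example 2.** Consider the five candidates of Example 1, all of which are uncovered. The shield $c$ costs $a_1$ only $1$, because $D(c)=\{b,c\}$. The shields of $c$ are $b$ and $c$, and both cost $3$. Every shield of $b$ costs $5$. Hence $\mathrm{SM}$ selects $\{a_1,a_2,a_3\}$, as independence of clones requires.

## 4 Independence of Clones

We show that cloning leaves the score of every candidate unchanged, unless the clones form a dominant set. The argument tolerates imperfect copies. Call $K$ a *$\delta$-component* if, for each $z\notin K$, the margins of $z$ over the members of $K$ have the same sign (positive, negative or zero) and differ by at most $\delta$. We define $G/K$ and $\rho$ as before.

**Lemma 1.** *Given a complete $n$-weighted tournament $G$, a $\delta$-component $K$ and $k\in K$:*

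*i. $\rho(\mathrm{UC}(G))=\mathrm{UC}(G/K)$;*

*ii. if $K$ is not dominant, then $|\sigma(x,G)-\sigma(\rho(x),G/K)|\le\delta$ for every candidate $x$.*

For exact clones, part *i* is known [2, Proposition 12].

*Proof.* Write $D'$ for the sets $D$ computed in $G/K$. The sign condition gives $\rho(D(b))=D'(\rho(b))$ for every $b$. Moreover, if $b\notin K$ and $b\succeq k$, then $D(b)=D'(b)$, and this set is disjoint from $K$.

*i.* By these two observations, if $c$ and $x$ are not both in $K$, then $c$ covers $x$ in $G$ exactly when $\rho(c)$ covers $\rho(x)$ in $G/K$. If both are in $K$, every outsider who beats $c$ also beats $x$, so covering in $G$ and in $G[K]$ coincide. Thus $x\notin K$ is uncovered in $G$ exactly when it is uncovered in $G/K$. A candidate $x\in K$ is uncovered in $G$ exactly when $k\in\mathrm{UC}(G/K)$ and $x\in\mathrm{UC}(G[K])$. The last set is nonempty, which proves the claim.

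*ii.* Let $x\notin K$. Then $b$ is a shield of $x$ in $G$ exactly when $\rho(b)$ is one in $G/K$. The two costs differ by at most $\delta$, since $\rho(D(b))=D'(\rho(b))$.

Now let $x\in K$. As $K$ is not dominant, $x$ has a shield $b_0\notin K$. Its cost is at most
$$t=\max\bigl(\{0\}\cup\{g(y,x):y\notin K\}\bigr),$$
because $D(b_0)$ avoids $K$. Any shield $b\in K$ costs at least $t$, because costs are nonnegative and $D(b)$ contains every outsider who beats $x$. So the score of $x$ is attained by a shield outside $K$. The same holds for $k$ in $G/K$. Finally, $x$ and $k$ have the same outside shields, with the same sets $D$, and the corresponding costs differ by at most $\delta$. ∎

**Theorem 1.** *For every $n$, shielded maximin is neutral, Smith-consistent, independent of clones, resolvable and responsive. Moreover, $\mathrm{SM}(G)=\mathrm{SM}(G[A])$ for every dominant set $A$.*

*Proof.* Neutrality is immediate. Let $A$ be dominant. Then $D(c)\subseteq A$ for all $c\in A$, so every candidate outside $A$ is covered. The shields and potential coverers of a member of $A$ lie in $A$. Hence $\mathrm{SM}(G)=\mathrm{SM}(G[A])\subseteq A$.

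Let $K$ be a component. If it is dominant, then $\rho(\mathrm{SM}(G))=\{k\}=\mathrm{SM}(G/K)$. Otherwise, Lemma 1 with $\delta=0$ shows that $\rho$ maps the uncovered set onto the uncovered set and preserves scores. It therefore maps the winners onto the winners.

For the two remaining axioms, note that a candidate who beats everyone is the only winner. Suppose instead that $x$ ties with nobody and is beaten by somebody. Then, for each shield $b$, the set $D(b)$ contains a candidate who beats $x$. Consequently:

$(*)$ the cost of each shield of $x$, and hence the score of $x$, is the margin of a defeat of $x$.

If the absolute margins are nonzero and distinct and nobody beats everyone, $(*)$ shows that all scores are distinct. This gives resolvability.

Finally, let $x\in\mathrm{SM}(G)$, and let $G^x$ have the same relation $\succ$ as $G$. Then $x$ ties with nobody, and the shields, the sets $D$ and the uncovered set are unchanged. If $x$ beats everyone, we are done. Otherwise $(*)$ shows that its score drops by $2$. No other score drops, so $x$ is the only winner. ∎

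When $G$ comes from rankings, $\mathrm{SM}$ is also Pareto optimal, since a candidate ranked above $x$ by all voters covers $x$.

Lemma 1 also protects against imperfect copies. Let $K$ be a $\delta$-component, and suppose that $w$ wins in $G/K$ with a score more than $2\delta$ below that of every other uncovered candidate. Then $\rho(\mathrm{SM}(G))=\{w\}$. This guarantee requires a lead, unlike the axioms for approximate clones studied in [5].

The rule is not monotonic: reversing a majority in favor of the winner can deprive it of its shield.

**Example 3.** Let $n=11$, with $g(b,x)=1$, $g(b,y)=3$, $g(z,b)=5$, $g(z,y)=7$, $g(x,z)=9$ and $g(y,x)=11$. Candidate $x$ is uncovered and wins with score $1$, using the shield $b$. If one comparison is reversed so that $x\succ b$, its score becomes $11$. It then loses, since $z$ is uncovered and has score $9$.

## 5 Smallest Destructive Minimal Supports

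**Shielded maximin.** A loser is either covered or outscored by an uncovered candidate. In the second case we must certify three statements: the rival is uncovered, the rival's score is low, and the loser's score is high. Each takes at most $m-1$ inequalities.

**Theorem 2.** *Given a complete $n$-weighted tournament $G$ with $m$ candidates and a loser $l\notin\mathrm{SM}(G)$, each SdMS $\mathcal X$ for $l$ satisfies*
$$\left\lceil\tfrac n2\right\rceil(m-2)\ \le\ |\mathcal X|\ \le\ (2n+1)(m-1).$$
*A destructive support that satisfies the upper bound and involves at most $3(m-1)$ pairs can be computed in time $O(m^3)$.*

*Proof.* To *record* an inequality $g(x,y)\ge s$ that holds in $G$, we raise $\mu_{\mathcal X}(x,y)$ to $\lceil(n+s)/2\rceil$ if it is lower. This keeps $\mathcal X\subseteq G$ and forces the inequality in all completions. It adds at most $\lceil n/2\rceil$ comparisons if $s\le0$, at most $\lceil(n+1)/2\rceil$ if $s=1$, and at most $n$ in any case.

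Suppose first that $c$ covers $l$. Record $c\succ l$. For each other candidate $y$, record $y\succ l$ if $y\succ c$, and record $c\succeq y$ otherwise. These $m-1$ inequalities make $c$ cover $l$ in every completion.

Suppose now that $l$ is uncovered. Take a winner $w$ with score $t$ and an optimal shield $b$, so that $0\le t<\sigma(l,G)$. We record three groups of inequalities.

(A) *The winner stays uncovered.* For each $c\ne w$, record $w\succeq c$ if this holds. Otherwise $c$ beats $w$ without covering it, so some $z\neq w$ satisfies $w\succeq z\succ c$. Record $z\succ c$, and note that $w\succeq z$ is recorded as well. No candidate covers $w$ in any completion.

(B) *The winner's score stays at most $t$.* If $b\ne w$, record $b\succeq w$. For each $y\succ w$, record $g(w,y)\ge-t$ if $y\in D(b)$, and record $b\succeq y$ otherwise. In any completion $b$ is a shield of $w$. By (A), no new candidate beats $w$, so this shield costs at most $t$. As $w$ is uncovered, at most $m-2$ candidates beat it, and this group has at most $m-1$ inequalities.

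(C) *The loser's score stays above $t$.* Let $P=\{y:g(y,l)>t\}$. Since $\sigma(l,G)>t$, the set $P$ meets $D(c)$ for every shield $c$ of $l$. In particular it is nonempty. For each $c\ne l$ we record one inequality:

- if $c\in P$, record $g(c,l)\ge t+1$;
- if $l\succ c$, record this;
- otherwise $c$ is a shield outside $P$, and we record $y\succ c$ for some $y\in P$.

In any completion, all members of $P$ beat $l$ by more than $t$, and $D(c)$ meets $P$ for every shield $c$ of $l$, including $c=l$.

Hence $l$ loses in every completion. The total size is at most
$$(m-1)\left(\left\lceil\tfrac{n+1}2\right\rceil+\left\lceil\tfrac n2\right\rceil+n\right)=(2n+1)(m-1).$$
Once $w$ is known, the construction takes time $O(m^2)$.

For the lower bound, let $\mathcal X$ be any destructive support for $l$. Call an ordered pair $(u,v)$ *blocking* if $\mu_{\mathcal X}(u,v)\ge\lceil n/2\rceil$. If $(u,v)$ is not blocking, the pair can be completed so that $v\succ u$. Let a blocking pair $(u,v)$ *mark* $v$ if $v\ne l$, and mark $u$ if $v=l$.

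Suppose two candidates $x,y\ne l$ are unmarked. We can then complete $\mathcal X$ so that $l\succ y$, $y$ beats everyone except $l$, $x$ beats everyone outside $\{l,y\}$, and $\mu(x,l)=\lceil n/2\rceil$. Candidate $l$ is uncovered, because $y$ beats everyone who beats $l$. Also $x$ is a shield of $l$ with $D(x)=\{x,y\}$, so the score of $l$ is at most $n\bmod2$.

No score is lower. This is clear for even $n$. For odd $n$ it follows from $(*)$, since every candidate is beaten. So $l$ wins, a contradiction. Thus at least $m-2$ candidates are marked, and there are at least $m-2$ blocking pairs. ∎

In particular, for $m\ge3$ the computed support is within a constant factor of the smallest one on every instance.

**Example 4.** In Example 2, the explanation for $c$ reads as follows. "Candidate $a_1$ is uncovered: it does not lose to $a_2$ or $b$, who beat $a_3$ and you respectively. Its score is at most $1$: your margin over it is between $0$ and $1$, and $a_3$ does not beat you. Your score exceeds $1$: you lose to $b$ by more than $1$, and you beat everyone else, so nobody can shield you from $b$."

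**Smith-consistent solutions.** No neutral Smith-consistent rule improves on Theorem 2 by more than a constant factor in the worst case.

**Proposition 1.** *For every $n\ge1$, $m\ge2$ and every neutral Smith-consistent solution, some loser has SdMSs of size at least $\lceil n/2\rceil(m-1)$.*

**Schulze, Ranked Pairs, River and Split Cycle.** Under these rules, one strong victory between two other candidates can open a path that rescues the loser. A support must exclude every such victory.

**Proposition 2.** *For $n\ge9$ and $m\ge6$, each of these four rules has a loser whose SdMSs have size at least $(\lceil n/2\rceil-4)\lfloor(m-1)^2/4\rfloor$. For Ranked Pairs and River, this holds however equal margins are ordered.*

## 6 Smallest Constructive Minimal Supports

**Shielded maximin.** A loser only has to be shown one better rival. A support for the winner must exclude a cheap shield for every rival, and this is costly.

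**Proposition 3.** *For $n\ge5$ and $m\ge7$, some $\mathrm{SM}$-winner has SMSs of size at least $\lceil n/2\rceil\bigl((m-1)^2/4-1\bigr)$.*

**Responsive solutions.** One might hope that a better rule has linear supports on both sides, as maximin does. The next theorem excludes this for every responsive rule that is neutral and independent of clones.

**Theorem 3.** *For every constant $C>0$ there are $n_0$ and $m_0$ with the following property. Let $n\ge n_0$ and $m\ge m_0$, and let $S$ be a neutral, clone-independent and responsive solution on $n$-weighted tournaments. Then some tournament with $m$ candidates has an $S$-winner whose SMSs have size greater than $Cnm$.*

Neither of the two main axioms can be dropped. Maximin is neutral and responsive, and its SMSs have size at most $n(m-1)$ [4]. The uncovered set is neutral and independent of clones, and group (A) above gives it constructive supports of size $O(nm)$.

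The proof starts from two random-like tournaments with winners $w$ and $w'$. If both winners had small supports, we could merge the supports into a tournament $T$ such that $w'$ wins in $T$ and $w$ wins in $T^{w'}$, contradicting responsiveness. For maximin this merge fails, because $w'$ would need a worse defeat in $T$ than a winner can have. Independence of clones removes the obstacle, since a winner can suffer arbitrary defeats from its clones. The main work is to align the candidates that take part in many recorded comparisons.

## 7 Conclusion

Independence of clones does not force long explanations for losers. Shielded maximin combines it with Smith consistency, resolvability and responsiveness, and its destructive supports are as small as those of maximin up to a constant factor in the worst case. For winners, no neutral rule can combine independence of clones and responsiveness with linear supports. In this class of rules, the asymmetry observed in [3] thus holds for the best achievable explanations.

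Two questions remain open. First, shielded maximin is not monotonic, and we do not know whether a monotonic, resolvable and clone-independent rule can have linear destructive supports. Second, Theorem 3 is qualitative: its $m_0$ grows extremely fast with $C$, and the best size of constructive supports may lie anywhere between barely superlinear and quadratic in $m$. We also do not know whether that theorem holds with resolvability in place of responsiveness.

# Appendix

## A Proofs for Section 5

*Proof of Proposition 1.* Let $G$ be transitive with all margins of level $0$. Let $c$ be its first candidate and $l$ its second, and let $\mathcal X$ be a destructive support for the loser $l$. If $u\succ v$ and $(u,v)$ is not blocking, reversing this victory at level $0$ is compatible with $\mathcal X$.

The pair $(c,l)$ is blocking, since otherwise $l$ could be made to beat everyone. Suppose no blocking pair ends in some $x\notin\{c,l\}$. Reverse all defeats of $x$ except the one against $l$. Then $c\succ l\succ x\succ c$ is a dominant cycle, and rotating it is an automorphism. By Smith consistency and neutrality, $l$ wins, a contradiction. Hence there are at least $m-1$ blocking pairs. ∎

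*Proof of Proposition 2.* Let $\mathcal C=A\cup B\cup\{l\}$, where $A=\{a_1,\dots,a_k\}$, $k=\lceil(m-1)/2\rceil\ge3$ and $|B|=\lfloor(m-1)/2\rfloor$. The victories of $G$ are:

- at level $3$, $a_i\succ a_{i+1}$ for $i<k$, and $l\succ b$ for all $b\in B$;
- at level $2$, $a_k\succ a_1$;
- at level $1$, $a_k\succ l$;
- at level $0$, all others, oriented so that $A$ beats $B$ and $l$ beats $A\setminus\{a_k\}$.

Every path from $l$ to $a_k$ uses a victory of level $0$. So $l$ loses under Schulze's rule and Split Cycle. It also loses under Ranked Pairs and River, which keep $a_k\succ l$.

For $a\in A$ and $b\in B$, let $G_{a,b}$ differ from $G$ only in that $b\succ a$ at level $4$. Now $l$ reaches everyone through victories of level at least $2$, while its only defeat has level $1$. So $l$ wins under Schulze's rule and Split Cycle. The victories of level at least $3$ are acyclic and $b\succ a$ is examined first. Hence Ranked Pairs and River keep the path $l\succ b\succ a\succ\dots\succ a_k$, discard $a_k\succ l$, and select $l$.

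A destructive support $\mathcal X$ for $l$ must therefore exclude $G_{a,b}$, in which $\mu(a,b)=\lceil n/2\rceil-5$. Thus $\mu_{\mathcal X}(a,b)\ge\lceil n/2\rceil-4$ for all $|A||B|$ pairs. ∎

## B Proofs for Section 6

### B.1 Proof of Proposition 3

Let $\mathcal C=\{w\}\cup A\cup B$, where $|A|,|B|\ge3$ and $|A|$ is odd and within $1$ of $(m-1)/2$. Let $w$ beat $A$ at level $2$, let $A$ beat $B$ at level $2$, and let $B$ beat $w$ at level $1$. The victories inside $A$ and $B$ have level $0$, with $G[A]$ regular and every member of $B$ beaten by another one. Then $w$ is uncovered with a score of level $1$, while all other scores have level $2$. So $w$ wins.

Choose $a\in A$ and $b\in B$, and change their pair so that $b\succ a$ at level $0$. No member of $A$ covers $a$, by regularity. Neither $w$ nor $b$ covers $a$, since each is beaten by a member of $B\setminus\{b\}$, whom $a$ beats. The shield $b$ costs $a$ only $\varepsilon$, because $w\notin D(b)$. The score of $w$ is unchanged, so $w$ loses.

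Hence every pair $(a,b)$ is blocking in any constructive support for $w$. There are $|A||B|\ge(m-1)^2/4-1$ such pairs. ∎

### B.2 Proof of Theorem 3

**Constants.** Fix an integer $d\ge8C$, and let $n\ge n_0=24d+16$. Let $\Lambda$ be the set of margins, of either sign, with levels $2,\dots,6d+1$. Its size is $\lambda=12d$.

Exactly two values $\gamma\in\Lambda$ satisfy $\gamma-2\notin\Lambda$, namely the smallest one and the smallest positive one. Call them *exceptional*. Call the four margins of levels $1$ and $6d+2$ *rare*. If $\gamma$ is exceptional, then $\gamma-2$ is rare. Put
$$B=3\lambda^{3d},\qquad \eta=\frac1{600Bd^3},\qquad J=30Bd^2,\qquad R=15Bd^2 .$$
Starting from $\alpha_0=1$, define $h_i=\lceil d/\alpha_i\rceil+3d$, $M_i=3\lambda^{h_i}$ and
$$\alpha_{i+1}=\min\left\{\frac{\alpha_i}2,\ \frac1{200\lambda d^3M_i^3},\ \frac1{10\lambda(4R+3)}\right\}.$$
These constants depend only on $d$. Asymptotic notation refers to $m\to\infty$ and is uniform in $n$ and $S$.

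**Two tournaments.** Draw three tournaments with independent margins. The tournament $G$ has $m$ candidates and $Q$ has $\lceil m/2\rceil+1$, with margins uniform in $\Lambda$. The third is on a set $K$ of $\lfloor m/2\rfloor$ candidates. Its margins take each rare value with probability $\eta$, and are otherwise uniform in $\Lambda$.

By the Chernoff and union bounds, we can fix outcomes with the following property. For any set of at most $h_J$ candidates and any prescribed margins against them, the proportion of candidates with these margins is within $o(1)$ of the corresponding probability.

Let $w\in S(G)$. Obtain $G'$ from $Q$ by replacing a winner of $Q$ by the component $K$. Then $G'$ has $m$ candidates, and by independence of clones it has a winner $w'\in K$.

From now on we call the candidates of $G'$ *seats*, and reserve the word *candidate* for $G$. Let $O$ be the set of seats outside $K$. Write $g$, $g'$ and $g^+$ for the margins of $G$, $G'$ and $(G')^{w'}$. We use three properties.

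- **(T1)** For any $j\le h_J$ candidates, each list of margins from $\Lambda$ against them is realized by $(1+o(1))m/\lambda^j$ candidates.
- **(T2)** All margins of $G'$ involving a seat of $O$ lie in $\Lambda$. Every seat has each margin of $\Lambda$ against $(1+o(1))|O|/\lambda$ seats of $O$.
- **(T3)** For each rare $\gamma$, there are $(1+o(1))\eta m/2$ seats $q\in K$ with $g'(w',q)=\gamma$. For any seat $p\ne w'$, a proportion at most $4\eta+o(1)$ of them have a rare margin against $p$.

**Reduction to a seating problem.** Suppose that $w$ in $G$ and $w'$ in $G'$ have constructive supports of size at most $Cnm$. Let $H$ and $H'$ be the undirected graphs of pairs on which the respective support has weight above $n/4$ in some direction. Each graph has degree sum at most $dm$. We write $\deg$ and $N$ for degrees and neighborhoods in both graphs.

A tournament with absolute margins at most $n/2$ has weight at least $n/4$ on every ordered pair. So it completes the first support whenever it agrees with $G$ on $H$, and the second whenever it agrees with $G'$ on $H'$.

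A *seating* is a bijection $\pi$ from candidates to seats. An *overlap* is an edge $\{x,y\}$ of $H$ such that $\{\pi x,\pi y\}$ is an edge of $H'$. It is a *conflict* if $g(x,y)\ne g^+(\pi x,\pi y)$.

**Claim.** *For large $m$, there is a seating with no conflict and with $\pi w\ne w'$.*

Given the claim, define a tournament $T$ on the seats as follows. On the edges of $H'$ it agrees with $G'$. On the image of an edge $\{x,y\}$ of $H$, choose the margin so that $\pi x$ has margin $g(x,y)$ over $\pi y$ in $T^{w'}$. These requirements are compatible because there is no conflict. Give all other pairs margins in $\Lambda$.

Every margin of $T$ has level between $1$ and $6d+2$. So $T$ and $T^{w'}$ have the same relation $\succ$, and their absolute margins are at most $12d+8\le n/2$. The second support gives $w'\in S(T)$, and responsiveness gives $S(T^{w'})=\{w'\}$. The first support and neutrality give $\pi w\in S(T^{w'})$, a contradiction. It remains to prove the claim.

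**Step 1: filling the seat $w'$.** For a candidate $v$, consider the total degree of all $x$ such that $g(v,x)$ is exceptional. By (T1), its average over $v$ is at most $(2/\lambda+o(1))dm=(1/6+o(1))m$. By Markov's inequality, it exceeds $m/2$ for a proportion at most $1/3+o(1)$ of the candidates. Fewer than a third of the candidates have degree above $3d$.

Choose $v_0\ne w$ in neither group, and set $\pi v_0=w'$. Let $A=N(v_0)$, and let $E$ be the set of $x\in A$ such that $g(v_0,x)$ is exceptional. Then $|A|\le3d$ and $|N(E)|\le m/2$.

For $x\in E$, consider the seats $q\in K$ with $g^+(w',q)=g(v_0,x)$. By (T3), their average degree is at most $(2+o(1))d/\eta$. Also by (T3), the total degree of the seats $p\ne w'$ with a rare margin against $q$ averages at most $(4\eta+o(1))dm$. By Markov's inequality, for $\Omega(m)$ of these seats $q$ the two quantities are at most $7d/\eta$ and $13\eta dm$. Place the members of $E$ on such seats, distinct and pairwise nonadjacent. This is possible because their degrees are bounded.

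**Step 2: separating the degrees.** The $J$ intervals $[\alpha_{i+1}m,\alpha_im)$ with $0\le i<J$ are disjoint. For some $i$, the candidates and seats whose degree lies in the $i$-th interval therefore have total degree at most $2dm/J$. Put $\alpha=\alpha_i$, $\beta=\alpha_{i+1}$ and $M=M_i$. Define a set of candidates and a set of seats by
$$X=A\cup\{x:\deg x\ge\alpha m\},\qquad X'=\{w'\}\cup N(\pi E)\cup\{p:\deg p\ge\alpha m\}.$$
Both have bounded size, and $|X|\le h_i$. For large $m$ we have $v_0\notin X$ and $\pi E\cap X'=\varnothing$.

Call a candidate outside $X$, or a seat outside $X'$, *medium* if its degree is at least $\beta m$. The medium candidates and seats have total degree at most $2dm/J$. Let $W$ be the set of seats in $X'\setminus\{w'\}$ that have a rare margin against a seat of $\pi E$. By Step 1, its total degree is at most $39\eta d^2m$.

**Step 3: a random seating.** We extend $\pi$ in three stages. Within each of the first two stages, the choices are independent and uniform.

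1. Each $x\in X\setminus E$ draws a seat $q\in O$. If $x\in A$, the draw is restricted to seats with $g^+(w',q)=g(v_0,x)$.
2. Each seat of $W$ draws an occupant outside $N(E)$. Each other seat $u\in X'\setminus\{w'\}$ draws an occupant $v\notin X$ with $g(v,x)=g'(u,\pi x)$ for all $x\in X$. These margins lie in $\Lambda$, by (T2) and because $u\notin W$.
3. The remaining candidates, called *free*, are seated by a uniform random bijection.

We condition on the following event. The seats drawn in stage 1 are distinct, pairwise nonadjacent, outside $X'$, and of degree at most $\sqrt m$. The occupants drawn in stage 2 are distinct, pairwise nonadjacent, outside $X\cup\{v_0\}$, and of degree at most $\sqrt m$.

This event has probability $1-o(1)$. Indeed, there are boundedly many draws, each is from a set of size $\Omega(m)$ by (T1) and (T2), and each must avoid $O(\sqrt m)$ elements. We need three estimates, valid for large $m$.

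**(P1)** *If $v\notin E\cup\{v_0\}$, then $\Pr[\pi v=q]\le B/m$ for every seat $q$.*

Suppose that $q\in X'\setminus(W\cup\{w'\})$ and $v\notin X$. By (T2), the equalities $g(v,x)=g'(q,\pi x)$ for $x\in X\setminus A$ all hold with probability $(1+o(1))\lambda^{-|X\setminus A|}$. By (T1), $v$ is then drawn with probability at most $(1+o(1))\lambda^{|X|}/m$. The product is at most $(1+o(1))\lambda^{3d}/m$. In all other cases the probability is at most $(2+o(1))\lambda/m$.

**(P2)** *Three distinct candidates outside $E\cup\{v_0\}$ receive three prescribed seats with probability at most $(M/m)^3$.*

Given the earlier draws, each draw in stages 1 and 2 is from a set of size at least $(1-o(1))m/(2\lambda^{h_i})$. Stage 3 is a uniform bijection on $m-O(1)$ elements.

**(P3)** *Let $\{y,v\}\in H$ and $\{p,q\}\in H'$. Suppose either that $y\notin X$ and $p\notin X'$, or that $p\in W$. Then $\Pr[\pi y=p,\ \pi v=q]\le3B/m^2$, and this probability is zero if $v\in E\cup\{v_0\}$.*

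If $\pi y=p$, then $y\notin A$, so $v\ne v_0$. In the first case $p\notin N(\pi E)$, and in the second $y\notin N(E)$, so the event also forces $v\notin E$. In the first case $y$ is seated in stage 3, which multiplies the bound (P1) by $(1+o(1))/m$. In the second case, the occupant of $p$ is drawn from at least $m/2$ candidates, independently of the other draws of stages 1 and 2 before conditioning. This multiplies the bound (P1) by at most $(2+o(1))/m$.

**Step 4: choosing a good seating.** Call a candidate $y$ *light* if it is free and both $y$ and $\pi y$ have degree below $\beta m$. For an overlap $\{y,v\}$ with $y$ light, define
$$\mathrm{load}(y,v)=\sum_{z\in N(y)\setminus\{v\}}\deg(\pi z)\ +\sum_{z\ne v:\ \pi z\in N(\pi y)}\deg z .$$
We bound the probabilities of three bad events, using that each graph has at most $dm$ ordered edges.

*(a) Some overlap has an endpoint that is medium, or that sits on a medium seat or on a seat of $W$.* Medium candidates and the occupants of medium seats are free, so (P3) applies. The probability is at most
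$$\left(\frac{2dm}J+39\eta d^2m\right)\cdot dm\cdot\frac{3B}{m^2}<\frac25 .$$

*(b) More than $R$ overlaps have a free endpoint.* By (P3), their expected number is at most $3Bd^2$. The probability is therefore at most $1/5$.

*(c) The sum of all loads exceeds $m/(10\lambda)$.* In the first sum of a load, $z\neq v_0$, and each $z\in E$ contributes $O(1)$. In the second, $z\notin E$, and $v_0$ contributes $O(1)$. These terms have expected total $O(1)$.

To the other terms we apply (P2). For the first sum, there are at most $(dm)^2$ choices of the two ordered edges and at most $\beta m$ choices of $z$, and the possible seats of $z$ have total degree at most $dm$. Its expected total is thus at most $\beta d^3M^3m$. The same bound holds for the second sum. By the choice of $\beta$, the probability of (c) is at most $1/10+o(1)$.

Fix a seating that avoids all three events. No conflict joins two non-free candidates, for the following reasons.

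- The edges of $H$ at $v_0$ lead to $A$, whose seats were chosen to match.
- The seats of $X$ are pairwise nonadjacent, and so are the occupants of $X'\setminus\{w'\}$.
- A pair formed by a member of $X$ and the occupant of $u\in X'\setminus\{w'\}$ matches by stage 2 if $u\notin W$. If $u\in W$, it is not an overlap, since (a) is avoided.

So there are at most $R$ conflicts. Each has the form $\{y,v\}$ with $y$ light, $v\notin E\cup\{v_0\}$ and $\mathrm{load}(y,v)\le m/(10\lambda)$. Moreover, exactly one of the following holds:

1. $v\in X$, and $\pi v$ is a seat of $O$ with degree below $\beta m$;
2. $\pi v\in X'\setminus\{w'\}$, and $v$ has degree below $\beta m$;
3. $v$ is light.

**Step 5: removing the conflicts.** Take such a conflict $\{y,v\}$. We exchange the seats of $y$ and another light candidate $y'$. In case 1 we require $g(v,y')=g'(\pi v,\pi y)$. In case 2 we require $g'(\pi v,\pi y')=g(v,y)$. The prescribed margin lies in $\Lambda$, and all but $O(1)$ candidates are light. So (T1) and (T2) leave at least $(1-o(1))m/(2\lambda)$ choices of $y'$ in every case.

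Among them, we discard $y'$ if any of the following holds:

- $y'\in N(y)$;
- $\pi y'\in N(\pi z)$ for some $z\in N(y)$, where $z=v$ is exempt in case 2;
- $y'\in N(z)$ for some $z$ with $\pi z\in N(\pi y)$, where $z=v$ is exempt in case 1.

This discards at most $\mathrm{load}(y,v)+3\beta m$ choices. After an exchange with any remaining $y'$, the only possible overlap containing $y$ or $y'$ is $\{v,y'\}$ in case 1 and $\{v,y\}$ in case 2. It is not a conflict, because its margins were matched and $g^+=g'$ on pairs avoiding $w'$. All other pairs are unaffected, so the number of conflicts decreases.

An exchange keeps both candidates light and raises the load of each remaining conflict by at most $4\beta m$. Over at most $R$ exchanges, the number of discarded choices therefore stays at most
$$\frac m{10\lambda}+(4R+3)\beta m\ \le\ \frac m{5\lambda}.$$
A suitable $y'$ thus always exists, and we reach a seating with no conflict. The seat $w'$ is still occupied by $v_0\ne w$. This proves the claim and the theorem. ∎
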